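# VALID t-STATISTICS AND CONSISTENT VARIABLE SELECTION FOR DYNAMIC REGRESSIONS WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study regression with $n$ observations, $M$ covariates and normal errors that feed back into later covariates, linearly and with geometric decay. Ordinary t-statistics can then fail once $M$ is of larger order than $n^{1/2}$. We repair them by generalized least squares, with a working correlation matrix that maximizes a concave function of the design. Under conditions that can be checked from the design, the new t-statistics are asymptotically normal and select consistently all coefficients exceeding a multiple of $(n^{-1}\log n)^{1/2}$. No sparsity is assumed. If $M=o(n/\log n)$, the only design condition is a lower bound on the Gram matrix. For uniformly stable Gaussian vector autoregressions of fixed order with well-conditioned innovations, $M$ may be proportional to $n$, up to an explicit bound given by the characteristic roots. When $M$ is proportional to $n$, no method attains this accuracy for all designs.

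*Key words and phrases:* Feedback, generalized least squares, Granger causality, t-statistic, vector autoregression.

## 1. Introduction

Suppose that observations collected over time follow the model

$$y_t=\mathbf x_t'\beta+\epsilon_t,\qquad \mathbf x_t=\mathbf z_t+\sum_{k=1}^{t-1}\alpha_k\epsilon_{t-k},\qquad t=1,\dots,n, \tag{1}$$

where $\mathbf x_t$ has $M=M_n$ components, the $\mathbf z_t$ are independent of the errors, and only $(y_t,\mathbf x_t)$ is observed. The unknown vectors $\alpha_k$ describe the effect of an error on later covariates. Fixed and ordinary random designs correspond to $\alpha_k=0$. Each equation of a Gaussian vector autoregression (VAR) is also of this form. We wish to test individual coefficients and to estimate the true model

$$\Gamma=\{i:\beta_i\ne0\}$$

when $M$ is comparable with $n$. The size of $\Gamma$ is unrestricted.

An inexpensive way to estimate $\Gamma$ is to fit the full model once and rank the covariates by their t-statistics (Daniel and Wood (1980)). Zheng and Loh (1995, 1997) proved this approach consistent for fixed covariates, and for i.i.d. covariates independent of the errors with $M^{1+\eta}/n\to0$. Bai, Choi, Fujikoshi and Hu (2023) analyze a related rule with $M$ proportional to $n$, and Cattaneo, Jansson and Newey (2018) give valid t-tests in that regime. These results do not allow feedback. For autoregressions, Zheng and Loh (1997) took the lags in their natural order and required $M^2/n\to0$.

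Much of the later work on large dynamic models relies on some form of sparsity. See Basu and Michailidis (2015) and Ing (2020) for estimation and selection, and Zheng and Raskutti (2019) and Krampe, Kreiss and Paparoditis (2021) for tests. Without sparsity, least squares estimates a stable VAR with operator norm error of order about $(M/n)^{1/2}$ (Simchowitz, Mania, Tu, Jordan and Recht (2018)). Such a bound says little about a single coefficient when $M$ is proportional to $n$. The obstacle is a bias of order $M/n$, related to those found by Nickell (1981) and Nicholls and Pope (1988).

The closest earlier work is Mikusheva and Sølvsten (2025). They show that feedback can make least squares inconsistent when there are many covariates. For feedback lasting one period, they construct a consistent, asymptotically normal instrumental variable estimator by tuning a scalar until a certain trace vanishes. We borrow from them the linear feedback model, the idea of annihilating a trace, and the reduction to a few endogenous directions. When past responses help to predict the system, however, feedback generally lasts for all time, and a growing number of traces must vanish simultaneously.

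We observe that, for a suitable estimator, these trace equations are the first order conditions of a single concave maximization. Section 2 develops the estimator and a consistent standard error. It gives a normal approximation that is accurate far enough into the tails for variable selection, assuming normal errors, geometrically decaying feedback and a regular design. Section 3 shows that stable Gaussian VARs of fixed order have regular designs up to an explicit proportional bound on $M$. We know of no earlier tests for individual coefficients that are valid for such VARs without sparsity or other structure. Section 4 shows that ordinary t-statistics fail in this setting and that some restriction on the design is unavoidable. Proofs are in the Appendix.

## 2. Balanced t-Statistics

Let $L$ be the $n\times n$ lag matrix, so that $(Lv)_t=v_{t-1}$ with $v_0=0$. In matrix form, (1) reads

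$$y=X\beta+\epsilon,\qquad X=Z+\sum_{k\ge1}L^k\epsilon\,\alpha_k'.$$

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the usual order on symmetric matrices. The method has one tuning integer, $K=K_n$. We assume the following.

(A1) $\epsilon\sim N(0,\sigma^2I)$ is independent of $Z$, which may be fixed or random.

(A2) The $\alpha_k$ are nonrandom and $\sigma\|\alpha_k\|\le C_0a^k$, where $C_0<\infty$ and $0<a<1$ do not depend on $n$.

(A3) $K/\log n\to\infty$ and $K\le(\log n)^2$.

### 2.1. The estimator

To see where the bias comes from, suppose that only the first column $x$ of $X$ receives feedback, and let $Q_2$ be the residual projection for the other columns. The error in the least squares coefficient of $x$ has numerator $x'Q_2\epsilon$, whose mean is $\sigma^2\sum_k\alpha_{k,1}\operatorname{tr}(L^kQ_2)$. If the other columns are autocorrelated, these traces can be of order $M$, while the standard deviation of the numerator is of order $n^{1/2}$. We therefore look for a weighted fit whose residual matrix has zero sums along its first $K$ subdiagonals.

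For $s\in\mathbb R^K$ and positive definite $V$, define

$$D(s)=\sum_{k=1}^Ks_k(L^k+L'^k),\qquad V(s)=I+D(s),$$

$$P(X,V)=V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1}.$$

Let $Q=P(X,I)$ be the ordinary residual projection. Among the $s$ for which $V(s)$ is positive definite, let $\hat s$ maximize

$$\ell(s)=\log\det V(s)+\log\det\{X'V(s)^{-1}X\}. \tag{2}$$

This is the determinant term of the restricted likelihood of Patterson and Thompson (1971), taken with the opposite sign. It is concave and does not involve $y$. With $\hat V=V(\hat s)$ and $P=P(X,\hat V)$, its first order conditions are the *balance equations*

$$\operatorname{tr}(L^kP)=0,\qquad k=1,\dots,K. \tag{3}$$

Our estimators are

$$\hat\beta=(X'\hat V^{-1}X)^{-1}X'\hat V^{-1}y,\qquad \hat\sigma^2=y'Py/(n-M).$$

For a nonzero contrast $r\in\mathbb R^M$, put $w=\hat V^{-1}X(X'\hat V^{-1}X)^{-1}r$ and $u=Py$. Define the $K$-vectors $f,g$ and the $K\times K$ matrix $H$ by

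$$f_k=w'L^ku,\qquad g_k=u'L^kw,\qquad H_{kl}=\operatorname{tr}(PL^kPL'^l).$$

We estimate the variance of $r'\hat\beta=w'y$ by

$$\hat v(r)=\big|\,\hat\sigma^2\|w\|^2+f'H^{-1}g\,\big|. \tag{4}$$

The second term accounts for the dependence of $w$ on the errors. Neither $\hat\beta$ nor $\hat v$ requires knowing which covariates receive feedback.

Fix $0<\delta<1$. We call $X$ *regular* if it satisfies the following conditions, each of which can be checked from the data.

(B1) $M\le(1-\delta)n$ and $X'X\succeq\delta nI$.

(B2) Equations (3) have a solution with $\delta I\preceq\hat V\preceq\delta^{-1}I$.

(B3) $\|QD(s)Q\|_F^2\ge\delta n\|s\|^2$ for all $s\in\mathbb R^K$.

Let $\mathcal E$ be the event that $X$ is regular. On $\mathcal E$, the maximizer $\hat s$ is unique and $H$ is invertible. Off $\mathcal E$, the statistics may be defined arbitrarily.

**Proposition 1.** *Every $X$ of full column rank with $MK\le n/40$ satisfies* (B2) *and* (B3) *with $\delta=1/2$, and $\|\hat V-I\|\le18MK/n$.*

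If $M=o(n/\log n)$, we can choose $K$ satisfying (A3) with $MK/n\to0$. Regularity then reduces to the eigenvalue bound in (B1).

### 2.2. Distribution theory and selection

Let $\bar\Phi$ denote the standard normal upper tail probability.

**Theorem 1.** *Assume* (A1)–(A3) *and fix $\nu>0$. There is a constant $C$, depending only on $C_0,a,\delta$ and $\nu$, such that the following holds for all large $n$, with $\eta_n=(\log n)^Cn^{-1/2}$. Uniformly in $\beta$, in the distribution of $Z$, in $r\neq0$ and in $0\le x\le\nu(\log n)^{1/2}$,*

$$(1-\eta_n)\bar\Phi(x)-\Pr(\mathcal E^c)\le\Pr\{\mathcal E,\ r'(\hat\beta-\beta)>x\,\hat v(r)^{1/2}\}\le(1+\eta_n)\bar\Phi(x). \tag{5}$$

*Moreover, on $\mathcal E$ and outside an event of probability at most $n^{-\nu}$,*

$$C^{-1}\le\frac{\hat v(r)}{\sigma^2r'(X'X)^{-1}r}\le C. \tag{6}$$

In particular, every studentized contrast is asymptotically standard normal if $\Pr(\mathcal E)\to1$.

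Let $\hat v_i$ be the value of (4) for the $i$th coordinate vector, and call $T_i=\hat\beta_i/\hat v_i^{1/2}$ the *balanced t-statistics*. Given a penalty $h_n$, the selection procedure is as follows.

Step 1. Compute $\hat V$ and rank the covariates so that $|T_{i_1}|\ge\dots\ge|T_{i_M}|$.

Step 2. Set $\hat\Gamma=\{i_1,\dots,i_{\hat k}\}$, where $\hat k$ is the smallest minimizer of $\sum_{j>k}T_{i_j}^2+kh_n$. Equivalently, $\hat\Gamma=\{i:T_i^2>h_n\}$.

**Theorem 2.** *Assume* (A1)–(A3) *and $\Pr(\mathcal E)\to1$. Let $h_n\to\infty$ and $2\log M\le h_n=O(\log n)$. With probability tending to one, the intervals $\hat\beta_i\pm(h_n\hat v_i)^{1/2}$ cover all $M$ coefficients. There is a constant $C$ such that, if*

$$\min_{i\in\Gamma}|\beta_i|\ge C\sigma(h_n/n)^{1/2},$$

*then $\Pr(\hat\Gamma=\Gamma)\to1$.*

**Remark.**

1. If $M/n\to0$ and $\|\hat V-I\|\to_P0$, the ratio in (6) tends to one in probability on $\mathcal E$. The bias is then removed without lengthening the classical interval, to first order.
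2. Theorem 2 remains true for i.i.d. mean zero errors with $\epsilon_t/\sigma$ uniformly sub-Gaussian, if $h_n$ is a sufficiently large multiple of $\log n$.
3. We impose no moment condition, stationarity or upper eigenvalue bound on $Z$. Condition (A2) does exclude unit roots in the feedback, and it excludes a scalar autoregression whose number of fitted lags tends to infinity.

## 3. Vector Autoregressive Model Selection

Let $\{Y_t\}$ be a stationary $d$-dimensional process satisfying

$$Y_t=A_1Y_{t-1}+\dots+A_pY_{t-p}+e_t=\sum_{k\ge0}\Psi_ke_{t-k}, \tag{7}$$

observed for $1-p\le t\le n$, where the $e_t$ are i.i.d. $N(0,\Omega)$. The order $p$ is fixed, while $d$ and the matrices may change with $n$. All $d$ equations have the covariates $\mathbf x_t=(Y_{t-1}',\dots,Y_{t-p}')'$, so $M=pd$ and one matrix $\hat V$ serves the whole system. The nonzero entries of the $A_l$ determine which series Granger-cause which.

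Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of the companion matrix of (7), and define the *effective number of covariates*

$$M^*=\max_\omega\sum_{j=1}^M\frac{1-|\lambda_j|^2}{|1-\lambda_je^{i\omega}|^2}. \tag{8}$$

We need two conditions, with constants independent of $n$.

(C1) $\|\Psi_k\|\le C_0a^k$ for some $a<1$, and $C_0^{-1}I\preceq\Omega\preceq C_0I$.

(C2) $M^*\le(1-\tau)n$ for some $\tau>0$.

**Theorem 3.** *Under* (C1), (C2) *and* (A3), *there is a $\delta>0$ for which $\Pr(\mathcal E)\to1$, and Theorem* 1 *holds uniformly over the $d$ equations. Let $h_n\to\infty$ and $2\log(dM)\le h_n=O(\log n)$. With probability tending to one, the intervals of Theorem* 2 *cover all entries of $A_1,\dots,A_p$ simultaneously. If each nonzero entry has absolute value at least $C(h_n/n)^{1/2}$, for a suitable constant $C$, then with probability tending to one the procedure identifies all the nonzero entries and no others.*

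Under (C1) we have $M\le M^*\le CM$. Hence (C2) always permits $M$ to be a positive fraction of $n$. If $p=1$ and $A_1=\rho I$, then $M^*=M(1+|\rho|)/(1-|\rho|)$. If all roots are zero, as for a network without directed cycles or self-loops, then $M^*=M$ and every ratio $M/n<1$ is allowed. When $M=o(n)$, the proof gives $\|\hat V-I\|\to_P0$, so Remark 1 applies.

## 4. Two Negative Results

We first show that balancing is needed. Take $p=1$ and $\Omega=I$, fix $0<\theta\le1$, and let

$$Y_{t,1}=\theta Y_{t-1,2}+e_{t,1},\qquad Y_{t,2}=e_{t,2},\qquad Y_{t,j}=\tfrac12Y_{t-1,j}+e_{t,j}\quad(3\le j\le M). \tag{9}$$

The true model for the first equation is $\Gamma=\{2\}$. Let $t_1,\dots,t_M$ be its ordinary least squares t-statistics.

**Theorem 4.** *In model* (9), *let $M\le n/4$ and $M/n^{1/2}\to\infty$. For some $c>0$, we have $\Pr(|t_1|\ge cM/n^{1/2})\to1$. If $M/n$ has a positive limit and $\theta$ is a sufficiently small constant, then $\Pr(|t_1|>|t_2|)\to1$.*

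In the second case, no rule that selects an initial segment of the ordinary ranking is consistent, whatever its penalty. Theorem 3 applies to the same model, because $M^*\le3n/4$.

The next result shows that the range $M=o(n/\log n)$, in which (B1) is the only design condition, cannot be extended to proportional growth by any method.

**Theorem 5.** *Fix $a,c\in(0,1)$ and $C_0>0$, and let $M=\lfloor cn\rfloor$. There are $\eta,\delta>0$ and two sequences of models* (1) *with the following properties. Both satisfy* (A1) *and* (A2), *and both satisfy* (B1) *with probability tending to one. In the first $\beta_1=0$, and in the second $\beta_1=n^{-1/2+\eta}$. For every sequence of tests between them, the two error probabilities, each maximized over $\beta_2,\dots,\beta_M$, have sum at least $1-o(1)$.*

The designs in Theorem 5 are not VARs. We do not know whether the conclusions of Theorem 3 can be attained for all VARs with $M<n\le M^*$.

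## Appendix

The letters $c$ and $C$ denote positive constants depending only on the constants in the assumptions. We begin with some algebra.

Let $N$ have orthonormal columns spanning the orthogonal complement of the column space of $X$. The standard identities

$$P(X,V)=N(N'VN)^{-1}N',\qquad \ell(s)=\log\det\{N'V(s)N\}+\log\det X'X$$

give $PX=0$, $PVP=P$ and $\operatorname{tr}(PV)=n-M$. They also give $\partial\ell/\partial s_k=2\operatorname{tr}(L^kP)$, and show that the second derivative of $\ell$ in direction $s$ is $-\operatorname{tr}\{PD(s)PD(s)\}$. In particular $\ell$ is concave, and (3) implies $\operatorname{tr}P=n-M$.

Call $V$ *admissible* if $\delta I\preceq V\preceq\delta^{-1}I$. Then $\delta Q\preceq P\preceq\delta^{-1}Q$, so for symmetric $D$,

$$\delta^2\|QDQ\|_F^2\le\operatorname{tr}(PDPD)\le\delta^{-2}\|QDQ\|_F^2. \tag{10}$$

The weight vector $w=w(X,V)$ is characterized by two properties: $X'w=r$, and $Vw$ lies in the column space of $X$. For two matrices $V_1,V_2$ and the same design,

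$$P_1-P_2=-P_1(V_1-V_2)P_2,\qquad w_1-w_2=-P_1(V_1-V_2)w_2. \tag{11}$$

For invertible $S$, we have $P(SX,SVS')=S'^{-1}P(X,V)S^{-1}$ and $w(SX,SVS')=S'^{-1}w(X,V)$. Combined with (11), this gives a *perturbation bound*: if $V$ is admissible and $\|E_1\|+\|E_2\|\le\varepsilon\le c$, then replacing $(X,V)$ by $((I+E_1)X,V+E_2)$ changes $P$ by at most $C\varepsilon$ and $w$ by at most $C\varepsilon\|w\|$.

Finally, we use an *existence criterion*. Suppose that $-\nabla^2\ell\succeq\mu I$ on a ball about $s_1$ of radius greater than $2\|\nabla\ell(s_1)\|/\mu$. Then (3) has a solution within distance $2\|\nabla\ell(s_1)\|/\mu$ of $s_1$, since $\ell<\ell(s_1)$ at all points of the ball beyond that distance.

**Proof of Proposition 1.**

We have $\|D(s)\|\le2K^{1/2}\|s\|$ and $\|D(s)\|_F^2\ge2(n-K)\|s\|^2$. Since $I-Q$ has rank $M$,

$$\|QD(s)Q\|_F^2\ge\|D(s)\|_F^2-2M\|D(s)\|^2\ge n\|s\|^2.$$

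On the ball $\|s\|\le1/(4K^{1/2})$, the eigenvalues of $V(s)$ lie in $[1/2,3/2]$, so $-\nabla^2\ell\succeq(4n/9)I$. Also $|\operatorname{tr}(L^kQ)|\le M$, so $\|\nabla\ell(0)\|\le2MK^{1/2}$. The existence criterion gives $\|\hat s\|\le9MK^{1/2}/n<1/(4K^{1/2})$, and the result follows.

**Proof of Theorem 1.**

Rescale so that $\sigma=1$, and condition on $Z$. No constant below depends on $Z$, so the resulting inequalities can be averaged over it. We write $\tilde O(b)$ for a quantity whose norm is at most $(\log n)^Cb$.

For a nonrandom vector $m$ and matrix $B$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) and the sub-Gaussian tail bound for linear forms give

$$|m'\epsilon+\epsilon'B\epsilon-\operatorname{tr}B|\le(\log n)^2(\|m\|+\|B\|_F) \tag{12}$$

with probability at least $1-C\exp\{-c(\log n)^2\}$. We apply (12) $O(K^2)$ times. We work on the intersection of the corresponding events with $\mathcal E$ and $\{\|\epsilon\|\le2n^{1/2}\}$.

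Some nonrandom facts will be deduced from the existence of a point in this intersection. If at any stage there is no such point, the conditional probability of $\mathcal E$ is smaller than every power of $n$, and the assertions hold trivially.

*1. Replacing $\hat V$ by a nonrandom matrix.* Put $X^\circ=Z+\sum_{k\le K}L^k\epsilon\alpha_k'$. By (A2), (A3) and (B1), $X^\circ=(I+E)X$ with $\|E\|\le n^{-2}$.

Let $O_1$ be an orthonormal basis matrix for the span of $r,\alpha_1,\dots,\alpha_K$, and complete it to an orthogonal matrix $(O_1,O_2)$. Put $X_j=X^\circ O_j$. Then $X_1$ has at most $K+1$ columns, and $X_2=ZO_2$ is nonrandom.

For admissible $V$, the matrix $P(X_2,V)-P(X^\circ,V)$ is nonnegative definite, with rank at most $K+1$ and norm at most $\delta^{-1}$. By (3) and the perturbation bound, $\hat s$ therefore belongs to the nonrandom set

$$\mathcal S=\Big\{s:\ V(s)\text{ is admissible and }\max_{k\le K}|\operatorname{tr}\{L^kP(X_2,V(s))\}|\le(K+2)/\delta\Big\}.$$

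Deleting columns enlarges the residual projection, so (B3) holds for $X_2$ with $\delta/2$ in place of $\delta$. By (10), the function (2) for the design $X_2$ has Hessian at most $-cnI$ on the convex set where $V(s)$ is admissible. Its gradient is $\tilde O(1)$ on $\mathcal S$, so $\mathcal S$ has diameter $\tilde O(n^{-1})$.

Fix $s_0\in\mathcal S$ and put $V_0=V(s_0)$ and $P_0=P(X_2,V_0)$. Then

$$\hat V-V_0=\tilde O(n^{-1}),\qquad \operatorname{tr}(L^kP_0)=\tilde O(1)\quad(1\le k\le K). \tag{13}$$

Let $G=X_1'P_0X_1$ and $r_1=O_1'r$. Partitioned regression gives

$$w(X^\circ,V_0)=P_0X_1G^{-1}r_1,\qquad P(X^\circ,V_0)=P_0-P_0X_1G^{-1}X_1'P_0. \tag{14}$$

By the perturbation bound, these differ from $w$ and $P$ by $\tilde O(n^{-1}\|w\|)$ and $\tilde O(n^{-1})$, respectively. In particular, $P-P_0$ has trace norm $\tilde O(1)$.

*2. Reduction to a quadratic form.* For any $b$,

$$X_1b=ZO_1b+S_b\epsilon,\qquad S_b=\sum_{k\le K}(\alpha_k'O_1b)L^k,\qquad\|S_b\|\le C\|b\|.$$

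Let $\bar G$ be the expectation of $G$, and define $\|b\|_*^2=b'\bar Gb+n\|b\|^2$. If $\|b\|_*=1$, then $\|P_0ZO_1b\|\le C$ and $\|S_b\|\le Cn^{-1/2}$. Apply (12) to the entries of $G$ and of $X_1'P_0\epsilon$ in a basis orthonormal for $\|\cdot\|_*$. Using (13) to bound the means of the latter, we obtain, for all $b,b_1,b_2$,

$$b_1'(G-\bar G)b_2=\tilde O(n^{-1/2}\|b_1\|_*\|b_2\|_*),\qquad b'X_1'P_0\epsilon=\tilde O(\|b\|_*). \tag{15}$$

Condition (B1) gives $G\succeq cnI$. By (15), both $b'Gb$ and $b'\bar Gb$ are then comparable with $\|b\|_*^2$. It follows that $\|P_0X_1b\|\le C\|b\|_*$.

Put $\bar b=\bar G^{-1}r_1$ and rescale $r$ so that $\|\bar b\|_*=1$. This does not affect the assertions. By (15), $\|G^{-1}r_1-\bar b\|_*=\tilde O(n^{-1/2})$. Define the nonrandom quantities

$$\gamma_k=\alpha_k'O_1\bar b,\qquad S=\sum_{k\le K}\gamma_kL^k,\qquad B=P_0S,\qquad m=P_0ZO_1\bar b.$$

They satisfy $|\gamma_k|\le Ca^kn^{-1/2}$, $\|B\|\le Cn^{-1/2}$ and $\|m\|\le C$. Let $\xi=m'\epsilon+\epsilon'B\epsilon$. Since $r'(\hat\beta-\beta)=w'\epsilon$ and $u=P\epsilon$, equations (14) and (15) yield

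$$r'(\hat\beta-\beta)=\xi+\tilde O(n^{-1/2}),\qquad w=m+B\epsilon+\tilde O(n^{-1/2}),\qquad u=P_0\epsilon+\tilde O(1). \tag{16}$$

By (13), $E\xi=\operatorname{tr}B=\tilde O(n^{-1/2})$. The variance of $\xi$ is

$$v=\|m\|^2+\operatorname{tr}(B'B)+\operatorname{tr}(B^2)=\|m\|^2+\tfrac12\|B+B'\|_F^2\le C. \tag{17}$$

*3. The variance is bounded below.* Consider

$$\operatorname{tr}\{B(S+S')\}=\operatorname{tr}(P_0S^2)+\operatorname{tr}(P_0SS').$$

In the first trace, the terms $\gamma_k\gamma_lL^{k+l}$ with $k+l\le K$ contribute $\tilde O(n^{-1})$ by (13). The others contribute $O(K^2a^K)=O(n^{-1})$. In the second trace, $L^kL'^l$ differs from $L^{k-l}$ in at most $K$ entries when $k\ge l$, and the case $k<l$ is the transpose. Thus

$$\operatorname{tr}\{B(S+S')\}=\|\gamma\|^2\operatorname{tr}P_0+\tilde O(n^{-1}).$$

The left side is at most $\frac12\|B+B'\|_F\|S+S'\|_F\le Cv^{1/2}$, and $\operatorname{tr}P_0\ge cn$. Hence $n\|\gamma\|^2\le Cv^{1/2}+o(1)$. On the other hand,

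$$c\le\bar b'\bar G\bar b=m'V_0m+\operatorname{tr}(S'P_0S)\le C(v+n\|\gamma\|^2).$$

These two inequalities give $v\ge c$.

*4. The variance estimate.* By (12), (16) and $\operatorname{tr}P=n-M$,

$$\hat\sigma^2=1+\tilde O(n^{-1/2}),\qquad\|w\|^2=\|m\|^2+\operatorname{tr}(B'B)+\tilde O(n^{-1/2}).$$

In the same way, using the trace norm bound on $P-P_0$,

$$f_k=\operatorname{tr}(S'P_0L^kP_0)+\tilde O(1)=(H\gamma)_k+\tilde O(1),$$

$$g_k=\operatorname{tr}(P_0L^kP_0S)+\tilde O(1)=\tilde O(n^{1/2}).$$

For any $s$, the number $s'Hs$ is the squared Frobenius norm of $P^{1/2}(\sum_ks_kL^k)P^{1/2}$. Passing to the symmetric part and using (10) and (B3), we find $H\succeq cnI$. Consequently $H^{-1}f=\gamma+\tilde O(n^{-1})$, and

$$f'H^{-1}g=\operatorname{tr}(P_0SP_0S)+\tilde O(n^{-1/2})=\operatorname{tr}(B^2)+\tilde O(n^{-1/2}).$$

We conclude that

$$\hat v(r)=v+\tilde O(n^{-1/2}). \tag{18}$$

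Since $|\operatorname{tr}B^2|\le\operatorname{tr}B'B$, both $\hat v(r)$ and $\|w\|^2$ lie between positive constants. Also $w'\hat Vw=r'(X'\hat V^{-1}X)^{-1}r$, so $\|w\|^2$ is comparable with $r'(X'X)^{-1}r$. This proves (6).

*5. Normal approximation.* With $\bar B=(B+B')/2$, the $j$th cumulant of $\xi$ is, for $j\ge3$,

$$2^{j-1}(j-1)!\operatorname{tr}\bar B^j+2^{j-3}j!\,m'\bar B^{j-2}m.$$

Its absolute value is at most $j!(2\|B\|)^{j-2}v$.

We use the following consequence of Lemma 2.3 of Saulis and Statulevičius (1991). If a standardized random variable has cumulants bounded by $j!/\Delta^{j-2}$ for all $j\ge3$, then each of its tails equals $\bar\Phi(x)\{1+O((1+x^3)/\Delta)\}$ for $0\le x\le c\Delta^{1/3}$.

This applies to $(\xi-E\xi)/v^{1/2}$ with $\Delta=cn^{1/2}$. For $x\le\nu(\log n)^{1/2}$, a shift of $\tilde O(n^{-1/2})$ changes $\bar\Phi(x)$ by a factor $1+\tilde O(n^{-1/2})$. The excluded events have probability smaller than every power of $n$. Inequality (5) now follows from (16) and (18).

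**Proof of Theorem 2 and Remarks 1 and 2.**

Apply (5) to the coordinate vectors and their negatives. The probability that some interval fails to cover is at most

$$\Pr(\mathcal E^c)+CMh_n^{-1/2}e^{-h_n/2}\to0.$$

By (6) and (B1), $\max_i\hat v_i\le C\sigma^2/n$ with probability tending to one. When all intervals cover, $T_i^2\le h_n$ for $i\notin\Gamma$. For $i\in\Gamma$ we have $|T_i|\ge|\beta_i|/\hat v_i^{1/2}-h_n^{1/2}$, which exceeds $h_n^{1/2}$ under the signal condition. This proves the theorem.

Under the conditions of Remark 1, $\|w\|^2\sim r'(X'X)^{-1}r$ and $P_0-I$ has trace norm $o(n)$. Since $\operatorname{tr}S^2=0$ and $\|S\|^2\le C/n$, we get $\operatorname{tr}B^2=o(1)$, which proves the remark.

For Remark 2, define $v$ by (17). Steps 1–4 above use the error distribution only through its first two moments and concentration, so they remain valid. The Hanson–Wright inequality and the tail bound for linear forms give $\Pr(|\xi-E\xi|>x)\le Ce^{-cx^2}$ for $x\le n^{1/2}$. This replaces (5) in the union bound.

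**Proof of Theorem 3.**

For equation $i$, put $\epsilon_t=e_{t,i}$. Normality gives $e_t=\Omega_{\cdot i}\epsilon_t/\Omega_{ii}+\tilde e_t$, with $\{\tilde e_t\}$ independent of $\{\epsilon_t\}$. Absorb the $\tilde e_t$ and all innovations before time 1 into $Z$. Then (1), (A1) and (A2) hold uniformly in $i$, where $\alpha_k$ has blocks $\Psi_{k-l}\Omega_{\cdot i}/\Omega_{ii}$ for $l=1,\dots,p$, and $\Psi_k=0$ for $k<0$.

The event $\mathcal E$ is common to all equations. Once we show that $\Pr(\mathcal E)\to1$, the remaining assertions follow from the union bound in the proof of Theorem 2, taken over $dM$ coefficients.

Let $\Sigma_k=E\mathbf x_{t+k}\mathbf x_t'$. By (C1), $\|\Sigma_k\|\le Ca^{|k|}$. If $F$ is the companion matrix, then $\Sigma_k=F^k\Sigma_0$ for $k\ge0$. Hence the sum in (8) equals

$$\sum_{k\in\mathbb Z}\operatorname{tr}(\Sigma_0^{-1}\Sigma_k)e^{ik\omega}. \tag{19}$$

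Its average over $\omega$ is $M$, so (C2) implies $M\le(1-\tau)n$. Steps 1 and 2 below use only this bound and (C1).

*1. The smallest singular value.* The $A_l$ are fixed polynomials in $\Psi_1,\dots,\Psi_p$, so their norms are bounded. The spectral density matrix of $Y_t$ is therefore at least $cI$. For a unit vector $b$ with blocks $b_1,\dots,b_p$, the spectral density of $b'\mathbf x_t$ is at least $c\|\sum_lb_le^{il\omega}\|^2$.

Project this vector polynomial on the direction of its largest block. The result is a scalar polynomial of degree at most $p$ with a coefficient of size at least $p^{-1/2}$. By Jensen's formula, the geometric mean of its modulus on the unit circle is at least $2^{-p}p^{-1/2}$.

Kolmogorov's formula now shows that the one-step prediction variance of $b'\mathbf x_t$ from its own past is at least $c$. Thus $\Sigma_0\succeq cI$ and the density of $Xb$ is at most $C^n$. It follows that

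$$\Pr(\|Xb\|\le2\varepsilon n^{1/2})\le(C\varepsilon)^n.$$

The covariance matrix of $\operatorname{vec}X$ has norm at most $\sum_k\|\Sigma_k\|\le C$, so a net argument gives $\|X\|\le C_1n^{1/2}$ with probability at least $1-e^{-n}$. Take an $(\varepsilon/C_1)$-net of the unit sphere with at most $(C/\varepsilon)^M$ points. Since $M\le(1-\tau)n$, a union bound shows that, for a small constant $\varepsilon$,

$$\Pr(X'X\succeq\varepsilon^2nI)\ge1-2e^{-n}. \tag{20}$$

This establishes (B1). The matrices $P$ and $Q$ are unchanged when $X$ is replaced by $X\Sigma_0^{-1/2}$, so from now on we take $\Sigma_0=I$.

*2. The mean of $P$.* Put $W=n^{-1/2}X$. For nonrandom symmetric arguments, define

$$\mathcal A(R)=E(WRW'),\qquad\mathcal A^*(S)=E(W'SW),\qquad\Theta(J)=\mathcal A\big(\{\mathcal A^*(J^{-1})\}^{-1}\big).$$

With the convention $L^{-k}=L'^k$,

$$\mathcal A(R)=n^{-1}\sum_k\operatorname{tr}(R\Sigma_k)L^k,\qquad\mathcal A^*(S)=n^{-1}\sum_k\operatorname{tr}(SL^k)\Sigma_k. \tag{21}$$

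These two linear maps are bounded, order preserving and adjoint for the trace inner product, and $\mathcal A^*(I)=I$. On positive definite matrices, $\Theta$ is order preserving and homogeneous of degree one.

**Lemma 1.** *Assume* (C1) *and $M\le(1-\tau)n$. Let $J$ be nonrandom and positive definite, with $\|J\|\le C$ and $V=J-\Theta(J)\succeq cI$. Then $P=P(X,V)$ satisfies $\|EP-J^{-1}\|=O(n^{-1})$. For nonrandom $D_1,D_2$ of bounded norm, $\operatorname{tr}(D_1P)$ and $\operatorname{tr}(D_1PD_2P)$ have bounded variances.*

**Proof.** We use Gaussian integration by parts and the Poincaré inequality, in the manner of Pastur and Shcherbina (2011). Write

$$\mathcal G=\begin{pmatrix}V&W\\W'&-n^{-1}I\end{pmatrix}^{-1}=\begin{pmatrix}\tilde P&U\\U'&-R\end{pmatrix},$$

where $R=(W'V^{-1}W+n^{-1}I)^{-1}$, $U=V^{-1}WR$ and $\tilde P=V^{-1}-UW'V^{-1}$. We always have $\|\mathcal G\|\le Cn$, so (20) shows that each moment of $\|\mathcal G\|$ is bounded. Also $\|\tilde P-P\|\le C\|R\|/n$. It therefore suffices to prove the lemma for $\tilde P$.

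The covariance matrix of $\operatorname{vec}W$ has norm $O(n^{-1})$. For nonrandom $D$, the Poincaré inequality gives

$$\operatorname{var}\operatorname{tr}(D\mathcal G)\le Cn^{-1}E\|\mathcal GD\mathcal G\|_F^2\le C\|D\|^2.$$

The same calculation applies to traces with two factors $\mathcal G$, which proves the variance assertions. Let $\bar P=E\tilde P$ and $\bar R=ER$. By (21) and the summability of $\|\Sigma_k\|$,

$$E\|\mathcal A(R-\bar R)\|^2+E\|\mathcal A^*(\tilde P-\bar P)\|^2\le Cn^{-2}. \tag{22}$$

Let $\mathcal W$ be the off-diagonal block part of $\mathcal G^{-1}$, and let $\mathcal W_1$ be an independent copy. Integration by parts gives

$$E(\mathcal W\mathcal G)=-E(\mathcal W_1\mathcal G\mathcal W_1\mathcal G).$$

The expectation of $\mathcal W_1\mathcal G\mathcal W_1$ over $\mathcal W_1$ has diagonal blocks $-\mathcal A(R)$ and $\mathcal A^*(\tilde P)$. Its upper off-diagonal block is $n^{-1}\sum_kL^kU\Sigma_k$, which has norm $O(\|U\|/n)$. Take expectations of the diagonal blocks of $\mathcal G^{-1}\mathcal G=I$ and use (22). In operator norm,

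$$\{V+\mathcal A(\bar R)\}\bar P=I+O(n^{-1}),\qquad\mathcal A^*(\bar P)\bar R=I+O(n^{-1}).$$

All factors are bounded. Hence $J_1=\bar P^{-1}$ has eigenvalues between positive constants, and

$$J_1=V+\Theta(J_1)+O(n^{-1}).$$

Let $\lambda$ be the least number such that $J_1\preceq\lambda J$. Monotonicity and homogeneity of $\Theta$ give

$$J_1\preceq V+\lambda(J-V)+Cn^{-1}I=\lambda J-(\lambda-1)V+Cn^{-1}I.$$

Since $V\succeq cI$, minimality forces $\lambda\le1+O(n^{-1})$. The same argument with $J$ and $J_1$ interchanged gives $\|J_1-J\|=O(n^{-1})$, and the lemma follows.

*3. Condition* (B3). Put $V_*=I-\mathcal A(I)$ and $P_*=P(X,V_*)$. The matrix $n\mathcal A(I)$ is Toeplitz with symbol (19). By (C2),

$$\tau I\preceq V_*\preceq I.$$

Lemma 1 with $J=I$ gives

$$EP_*=I+O(n^{-1}). \tag{23}$$

The map $\mathcal A\mathcal A^*$ preserves order and sends $I$ to a matrix at most $(1-\tau)I$. It therefore contracts the operator norm of symmetric matrices by a factor $1-\tau$. For symmetric $D$, define

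$$\Delta(D)=\sum_{j\ge0}(\mathcal A\mathcal A^*)^j(D).$$

Since $\mathcal A\mathcal A^*$ is nonnegative definite for the trace inner product, $\operatorname{tr}\{D\Delta(D)\}\ge\operatorname{tr}D^2$.

Suppose that $\|D\|\le2$, and take $J=I+n^{-1/2}\Delta(D)$. Expanding the inverses gives

$$J-\Theta(J)=V_*+n^{-1/2}D+O(n^{-1}).$$

By (11), the corresponding matrix $P$ equals $P_*-n^{-1/2}P_*DP_*+O(n^{-1})$. By Lemma 1, its mean is $I-n^{-1/2}\Delta(D)+O(n^{-1})$. Comparing with (23), we obtain

$$E(P_*DP_*)=\Delta(D)+O(n^{-1/2}).$$

Let $D_k=L^k+L'^k$. By Chebyshev's inequality, with probability $1-O(K^2/n)$ we have, for all $k,l\le K$,

$$|\operatorname{tr}(D_kP_*)|\le Cn^{1/2},\qquad|\operatorname{tr}(D_lP_*D_kP_*)-\operatorname{tr}\{D_l\Delta(D_k)\}|\le Cn^{1/2}. \tag{24}$$

On this event, for large $n$ and all $s$,

$$\operatorname{tr}\{D(s)P_*D(s)P_*\}\ge\{2(n-K)-CKn^{1/2}\}\|s\|^2\ge n\|s\|^2.$$

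Together with (10), this proves (B3).

*4. Condition* (B2). The Toeplitz matrix $V_*/(1-M/n)$ has unit diagonal and eigenvalues in $[\tau,\tau^{-1}]$. Deleting its diagonals beyond lag $K$ changes it by $O(a^K)$ and produces a matrix $V(s_*)$. By (11) and (24), $\|\nabla\ell(s_*)\|\le C(Kn)^{1/2}$.

On the ball of radius $n^{-1/4}$ about $s_*$, the eigenvalues of $V(s)$ lie in $[\tau/2,2/\tau]$. By (B3) and (10), $-\nabla^2\ell\succeq cnI$ there. The existence criterion gives a solution of (3) with $\|\hat s-s_*\|\le C(K/n)^{1/2}$. This proves (B2), and hence the theorem. It also shows that $\|\hat V-I\|\to_P0$ when $M/n\to0$.

**Proof of Theorem 4.**

Let $Q_2$ be the residual projection for columns $3,\dots,M$. After scaling, these columns are independent with covariance $\Lambda=(2^{-|s-t|})$, whose eigenvalues lie in $[1/3,3]$. For this design, $\Theta(J)=(M-2)\Lambda/\operatorname{tr}(\Lambda J^{-1})$.

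Choose $\kappa\in(0,1]$ so that $\Pi=\kappa(\Lambda^{-1}+\kappa I)^{-1}$ has trace $M-2$. This is possible because $M\le n/4$. Then $J=I+\kappa\Lambda$ satisfies $J-\Theta(J)=I$, and Lemma 1 gives

$$\operatorname{tr}(LQ_2)=-\operatorname{tr}(L\Pi)+O_P(1).$$

The matrix $\Lambda^{-1}+\kappa I$ is tridiagonal and diagonally dominant. Its diagonal entries are at most $8/3$ and its off-diagonal entries equal $-2/3$. Hence $\Pi$ has nonnegative entries. The $(t+1,t)$ entry of the equation $(\Lambda^{-1}+\kappa I)\Pi=\kappa I$ now gives $\Pi_{t+1,t}\ge\Pi_{tt}/4$. Therefore $\mu=-\operatorname{tr}(LQ_2)$ lies in $[M/5,M]$ with probability tending to one.

Let $X_1$ consist of the first two columns, and let $\epsilon$ be the error vector of the first equation. Both are independent of $Q_2$. Calculating conditional means and variances, we find, with $n_1=n-M+2$,

$$X_1'Q_2X_1=\begin{pmatrix}(1+\theta^2)n_1&-\theta\mu\\-\theta\mu&n_1\end{pmatrix}+O_P(n^{1/2}),\qquad X_1'Q_2\epsilon=\begin{pmatrix}-\mu\\0\end{pmatrix}+O_P(n^{1/2}).$$

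With probability tending to one, the first least squares coefficient is therefore at most $-cM/n$, and the second has absolute value at most $C\theta$. Their standard errors are $O(n^{-1/2})$ and have a ratio between positive constants. None of these constants depends on $\theta$, so both assertions follow.

**Proof of Theorem 5.**

In this proof $c$ is the ratio in the statement. By Runge's theorem, there is a polynomial $q$ with $q(0)=1$ and $|q(e^{i\omega})|\le1/2$ for $c\pi/2\le|\omega|\le\pi$. By symmetry we may take its coefficients to be real. Let $R$ be the maximum of $|q|$ on the circle of radius $1/a$.

Choose $\eta>0$ so that $\eta(1+2\log_2R)<1/2$, and put

$$\theta=n^{-1/2+\eta},\qquad j=\lceil2\eta\log_2n\rceil,\qquad h=q^j.$$

The $k$th coefficient of $h$ has absolute value at most $R^ja^k$, and $\theta R^j\to0$.

The matrix $h(L)$ differs from the corresponding circulant by a matrix of rank $O(\log n)$. Intersect the kernel of this difference with the real span of the Fourier vectors whose frequencies satisfy $|\omega|\ge c\pi/2$. The resulting subspace has codimension at most $cn/2+O(\log n)$. For large $n$, there is thus an $n\times(n-M+1)$ matrix $N$ with orthonormal columns such that

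$$\|h(L)N\|\le2^{-j}.$$

In both models, let columns $2,\dots,M$ of the design be fixed orthogonal vectors of length $n^{1/2}$ spanning the orthogonal complement of the columns of $N$. Denote the first column by $x$.

In the first model, let $\beta_1=0$ and let $x$ and $\epsilon$ be independent $N(0,I)$ vectors. In the second, let $\beta_1=\theta$ and $\sigma^2=1+\theta^2$, and put

$$A=\theta\{h(L)-I\},\qquad x=z+\sigma^{-2}A\epsilon,\qquad z\sim N(0,I-\sigma^{-2}AA'),$$

with $z$ independent of $\epsilon$. Since $h(0)=1$ and $\theta R^j\to0$, this is a model of the form (1) satisfying (A1) and (A2) for large $n$. In both models $x\sim N(0,I)$, so the smallest eigenvalue of $X'X/n$ converges in probability to $1-c^{1/2}$. This gives (B1).

The vector $(x,N'y)$ is standard normal in the first model. In the second it is centered normal, with

$$\operatorname{cov}(x,N'y)=\theta h(L)N,\qquad\operatorname{cov}(N'y)=I+\theta^2N'\{h(L)+h(L)'\}N.$$

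The two covariance matrices differ by $O(n^{1/2}\theta2^{-j})=O(n^{-\eta})$ in Frobenius norm. The total variation distance between the two laws therefore tends to zero.

Finally, give $(\beta_2,\dots,\beta_M)$ the same $N(0,\rho^2I)$ prior in both models. For fixed $n$, as $\rho\to\infty$, the component of $y$ orthogonal to the columns of $N$ becomes independent of $(x,N'y)$ in total variation, with a law common to the two models. Letting $\rho$ grow sufficiently fast with $n$ makes the total variation distance between the two mixtures tend to zero. The maximal error probabilities are at least their prior averages, and the theorem follows.
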